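# The Quadratic Recourse Function and the Smoothest Relative Approximation of Linear Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic recourse function of Birge, Pollock and Qi smooths the square of a linear recourse function at the price of a relative error. We ask how much smoother any other function with the same relative error $\delta$ can be. We assume fixed complete recourse, positive costs and at least two rows, and we measure curvature in an arbitrary norm on the first-stage variables. The least possible curvature is $2\rho^2/\delta+O(1)$, where $\rho$ is the largest radius, suitably defined, of a facet of the dual polytope. We also give a convex program for the weight matrix of the quadratic recourse function. If the recourse matrix is block diagonal with $s$ columns, the resulting curvature is within a factor $O(\sigma\ln s)$ of the least possible, where $\sigma$ is the Minkowski asymmetry of the dual polytope. For general matrices the comparison holds with an explicit additional term, which cannot be omitted. The order $\sigma\ln s$ is sharp in the range $\sigma\le s^{1-\nu}$, for each fixed $\nu\in(0,1)$.

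## 1 Introduction

A two-stage stochastic linear program with fixed recourse has the form

$$\min\{c^tx+\Phi(x):x\in X\},\qquad \Phi(x)=E\,\phi(Tx-\xi),$$

where $X\subset\Re^n$ is a polyhedron, $\xi$ is an integrable random vector in $\Re^r$, and

$$\phi(z)=\min\{q^ty: Wy=z,\ y\ge0\}.\tag{1}$$

The columns of $W$ are $w_1,\dots,w_s$. Throughout, $q>0$, $T\neq0$, $r\ge2$, and the recourse is *complete*, so that (1) is feasible for every $z$.

To remove the kinks of $\phi$, Birge, Pollock and Qi [3] replace it by $\sqrt{\psi_K+\epsilon}$, where $\epsilon>0$ and

$$\psi_K(z)=\min_{y\ge0}\ \{(q^ty)^2+(Wy-z)^tK(Wy-z)\}.\tag{2}$$

They analyze $K=kI$ and mention diagonal $K$. We allow every positive definite $K$. Because the cost is squared before it is smoothed, the error of $\sqrt{\psi_K}$ is a fraction of $\phi$, whatever the scale of $\xi$.

This raises a question that appears not to have been considered. Among all functions with a given relative error from $\phi^2$, how smooth is the smoothest, and how close does (2) come to it?

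We answer the first part by computing the least curvature up to a term that stays bounded as the error tends to zero. Only the facets of the dual polytope enter the leading term. For the second part, we choose $K$ by a convex program and compare the result with every competitor, convex or not. For block diagonal $W$, the loss is $O(\sigma\ln s)$, and this is the true worst-case order when $\sigma\le s^{1-\nu}$. For general $W$, an additional term is needed. For simple recourse, diagonal matrices $K$ lose at most a factor $8\pi$.

The earlier work on optimal smoothing that we know concerns *absolute* error. Ahmed [1] applies smoothing of that kind to two-stage programs. Samakhoana and Grimmer [16] find the best absolute smoothings of a sublinear function in the Euclidean norm, and their constant is determined by the circumradius of the whole dual set. In other norms, absolute smoothing is dual to choosing a strongly convex regularizer. Near-optimal regularizers on centrally symmetric sets follow from Pisier's martingale method [14, 17], and they can be computed in time exponential in the dimension [5]. Levy and Duchi [9] prove that diagonal quadratic regularizers are optimal up to constants on orthosymmetric, quadratically convex sets, for restricted classes of norms.

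We use the martingale method of [14] and the random-sign rounding of Nemirovski, Roos and Terlaky [12]. For a symmetric polytope, these tools, or Kwapień's factorization theorem [8], already give a loss of order $\ln s$ for absolute error. Two further steps are needed here. First, relative error requires a martingale that stays inside a single facet. Second, symmetrizing the polytope would cost a factor $\sigma^2$, and a similar square appears in Tseng's bound for off-center constraints [18]. We reduce this factor to $\sigma$ and show that it cannot be reduced further.

Section 2 defines the approximations and passes to their conjugates. Section 3 finds the least curvature and gives an example. Section 4 constructs $K$ and proves the comparison. Section 5 proves sharpness, and Section 6 concludes.

## 2 The Recourse Function and Its Approximations

By linear programming duality,

$$\phi(z)=\max_{u\in D}u^tz,\qquad D=\{u:W^tu\le q\}.$$

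Our assumptions make $D$ a polytope with $0$ in its interior. Put

$$t_j(u)=w_j^tu/q_j,\qquad \gamma(u)=\max_j t_j(u),\qquad F_j=\{u\in D:t_j(u)=1\}.$$

Then $\gamma$ is the gauge of $D$. Every facet of $D$ is one of the $F_j$, and every $F_j$ lies in a facet.

Fix any norm $\|\cdot\|$ on $\Re^n$. For instance, the 1-norm is natural when $X$ is a budget simplex. Define a seminorm on dual vectors, and its maximum on $D$, by

$$|u|=\max\{u^tTd:\|d\|\le1\},\qquad \alpha=\max_{u\in D}|u|.$$

Thus $\alpha$ is the Lipschitz constant of $\phi(Tx-\xi)$ in $x$.

For $\delta>0$, call a function $\psi:\Re^r\to\Re$ a *$\delta$-approximation* if

$$\psi(z)\le\phi(z)^2\le(1+\delta)\psi(z)\quad\text{for all }z.\tag{3}$$

The *curvature* $L(\psi)$ of any function $\psi$ is the infimum of the $L>0$ such that

$$\psi(z+Td)+\psi(z-Td)-2\psi(z)\le L\|d\|^2\quad\text{for all }z,d.\tag{4}$$

For convex $\psi$, this is the Lipschitz constant of the gradient of $\psi(Tx-\xi)$ in $x$, uniformly in $\xi$.

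These two conditions control the smoothed stochastic program for every distribution. By (3), the function $E\sqrt{\psi(Tx-\xi)+\epsilon}$ lies between $\Phi/\sqrt{1+\delta}$ and $\Phi+\sqrt\epsilon$. By (4) and concavity of the square root, its second differences are at most $L\|d\|^2/(2\sqrt\epsilon)$.

The quantities we compare are

$$L^*(\delta)=\inf\{L(\psi):\psi\text{ satisfies (3)}\},\qquad L^Q(\delta)=\inf\{L(\psi_K):\psi_K\text{ satisfies (3)}\}.$$

We first express (3) and (4) through the conjugate $\psi^*(u)=\sup_z\{u^tz-\psi(z)\}$. This is the usual duality between smoothness and strong convexity.

**Theorem 1** *Let $\delta,L>0$. If $\psi$ satisfies (3) and (4), then $R=\psi^*$ satisfies, for all $u$ and $v$,*

$$\tfrac14\gamma(u)^2\le R(u)\le\tfrac{1+\delta}4\gamma(u)^2,\tag{5}$$

$$R(u+v)+R(u-v)-2R(u)\ge|v|^2/L.\tag{6}$$

*Conversely, if $R$ satisfies (5) and (6), then $\psi=R^*$ satisfies (3) and (4).*

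**Proof.** We have $(\phi^2)^*(u)=\sup_{y\ge0}\{u^tWy-(q^ty)^2\}=\gamma(u)^2/4$. Since conjugation reverses inequalities, it takes (3) to (5) and (5) to (3).

Assume (4). Testing $R(u\pm v)$ at $z\pm Td$ gives

$$R(u+v)+R(u-v)\ge2(u^tz-\psi(z))+2v^tTd-L\|d\|^2.$$

Maximizing over $z$ and $d$ yields (6). Conversely, (6) gives

$$\begin{aligned}R^*(z+Td)+R^*(z-Td)&=\sup_{u,v}\{2u^tz+2v^tTd-R(u+v)-R(u-v)\}\\&\le2R^*(z)+\sup_v\{2|v|\,\|d\|-|v|^2/L\},\end{aligned}$$

and the last supremum is at most $L\|d\|^2$. □

**Corollary 1** *The function $\psi_K$ is a $\delta$-approximation if and only if $u^tK^{-1}u\le\delta$ on $D$. If it also satisfies (4), then $v^tK^{-1}v\ge2|v|^2/L$ for every $v$ parallel to a facet of $D$.*

**Proof.** The function $\psi_K$ is the infimal convolution of $\phi^2$ and $z^tKz$. It is therefore finite and convex, with conjugate $(\gamma(u)^2+u^tK^{-1}u)/4$. Comparison with (5) gives the first assertion. For the second, apply (6) at a relative interior point of the facet, with a small multiple of $v$. □

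In particular, the relative error for $K=kI$ is of order $1/k$, while the bound in [3] is of order $1/\sqrt k$. Also, $\psi_K$ is convex and positively homogeneous of degree two, so $\sqrt{\psi_K}$ is a gauge, as Planiden and Wang [15, Theorem 5.6] observe. Hence $\sqrt{\psi_K+\epsilon}$ is convex, although a remark in [3, Section 3] says otherwise.

The construction (2) extends to other penalties.

**Theorem 2** *Let $P$ be continuous, with $P\ge\phi^2$ and $P(0)=0$. Then*

$$\psi(z)=\min_{z'}\{\phi(z')^2+P(z-z')/\delta\}$$

*is a $\delta$-approximation with $L(\psi)\le L(P)/\delta$. If $P(z)=\delta z^tKz$, then $\psi=\psi_K$.*

**Proof.** The choice $z'=z$ gives $\psi\le\phi^2$. For a minimizer $z'$, sublinearity and the Cauchy–Schwarz inequality give

$$\phi(z)\le\phi(z')+\sqrt{P(z-z')}\le\sqrt{(1+\delta)\psi(z)}.$$

Using the same $z'$ at $z\pm Td$ gives the curvature bound. The last assertion follows by minimizing in (2) first over the $y$ with $Wy=z'$. □

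## 3 Curvature of the Smoothest Approximation

All martingales $M=(M_0,\dots,M_N)$ below are bounded, have finitely many steps, and start at a constant. Put

$$[M]=\Big(\sum_{i=1}^NE|M_i-M_{i-1}|^2\Big)^{1/2}.$$

This satisfies the triangle inequality for martingales with a common filtration. For a compact convex set $C$, let $\rho(C)$ be the supremum of $[M]$ over martingales with values in $C$. It is finite, because martingale increments are orthogonal and $|\cdot|$ is bounded by a multiple of $\|\cdot\|_2$. A single step from the midpoint of a segment shows that

$$\rho(C)\ge|u-u'|/2\quad\text{for }u,u'\in C.\tag{7}$$

If $\|\cdot\|$ is the 2-norm, then $[M]^2$ is the variance of $T^tM_N$, and $\rho(C)$ is the circumradius of $T^tC$. In general we regard $\rho(C)$ as the radius of $C$, and set

$$\rho=\max\{\rho(F):F\text{ is a facet of }D\}.$$

**Theorem 3** *There is a constant $C_0$, depending only on $W$, $q$, $T$ and the norm, such that for every $\delta>0$,*

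$$\frac{2\rho^2}{\delta}\le L^*(\delta)\le\frac{2\rho^2}{\delta}+C_0.\tag{8}$$

**Proof.** Let $\psi$ satisfy (3) and (4), and let $R=\psi^*$. By (6), the continuous function $t\mapsto R(u+tv)-t^2|v|^2/(2L)$ is midpoint convex, hence convex. Therefore

$$R(u+v)\ge R(u)+R'(u;v)+|v|^2/(2L).$$

The directional derivative is sublinear in $v$. Conditional Jensen's inequality thus gives $E\,R(M_N)-R(M_0)\ge[M]^2/(2L)$ for every martingale. On a facet $\gamma=1$, so by (5) the values of $R$ there differ by at most $\delta/4$. This proves the lower bound.

For the upper bound, we first claim that there is a constant $C_1$ such that, for all nonempty $F_j$, all $g\ge0$ and all $v$,

$$\operatorname{dist}_2(v,gF_j)^2\le C_1\big\{(\gamma(v)-g)^2+2g(\gamma(v)-t_j(v))\big\}.\tag{9}$$

By homogeneity and continuity, we may take $g=1$. Suppose $\gamma(v)\le2$. By Hoffman's theorem [6], the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints. Here this violation is at most $|\gamma(v)-1|+(\gamma(v)-t_j(v))$. The second term is nonnegative and bounded on this region, so (9) follows. If $\gamma(v)>2$, the distance is at most a constant times $\gamma(v)\le2(\gamma(v)-1)$. This proves the claim.

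Now let $M$ be any martingale in $\Re^r$. Put $g=\gamma(M_0)$ and $\Delta=E\gamma(M_N)^2-g^2\ge0$. Choose a nonempty $F_j$ with $t_j(M_0)=g$, and let $Y$ be the Euclidean projection of $M_N$ on $gF_j$. Since $E\,t_j(M_N)=g$, inequality (9) gives $E\|M_N-Y\|_2^2\le C_1\Delta$.

The conditional expectations of $Y$ form a martingale $M'$ in $gF_j$, so $[M']\le g\rho$. By orthogonality of increments, $[M-M']^2\le C_2\Delta$ for a constant $C_2>0$. With $L=2\rho^2/\delta+2C_2$, we obtain

$$[M]^2\le\big(g\rho+\sqrt{C_2\Delta}\big)^2\le\frac L2(\delta g^2+\Delta)\le\frac L2\big((1+\delta)E\gamma(M_N)^2-g^2\big).\tag{10}$$

Following the construction in [14], define

$$R(u)=\inf\Big\{\frac{1+\delta}4E\gamma(M_N)^2-\frac{[M]^2}{2L}:M_0=u\Big\}.$$

The constant martingale and (10) show that $R$ satisfies (5). Starting at $u$, step to $u\pm v$ with equal probabilities, and continue with nearly optimal martingales from these two points. This gives

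$$R(u)\le\tfrac12R(u+v)+\tfrac12R(u-v)-|v|^2/(2L),$$

which is (6). Theorem 1 now gives the upper bound with $C_0=2C_2$. □

**Example.** Let $r=n=2$ and $T=I$, and use the 2-norm. Let $w_1,\dots,w_s$ be equally spaced unit vectors, with $s\ge3$ and $q_j=1$. Then $D$ is a regular polygon circumscribed about the unit circle, and $\rho=\tan(\pi/s)$. Hence

$$L^*(\delta)=2\tan^2(\pi/s)/\delta+O(1).$$

A unit vector parallel to an edge belongs to $D$, so Corollary 1 gives $L^Q(\delta)\ge2/\delta$. As $\delta\to0$, the quadratic recourse function thus loses a factor of at least $\cot^2(\pi/s)$. Here $\phi^2$ is already nearly smooth, and (2) cannot exploit this. A general comparison must allow for this effect.

## 4 Comparison with the Quadratic Recourse Function

Let $a_j(u)=q_j-w_j^tu$ be the reduced cost of column $j$, and let

$$\omega_j=q_j+\phi(-w_j)=\max_{u\in D}a_j(u).$$

This is the cost of using one unit of activity $j$ and then undoing its effect. Let $\sigma$ be the least number for which some $u_0\in D$ satisfies

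$$\omega_j\le(1+\sigma)a_j(u_0),\qquad j=1,\dots,s.\tag{11}$$

Condition (11) says that $u_0-D\subset\sigma(D-u_0)$. Thus $\sigma$ is the Minkowski asymmetry of $D$, and $1\le\sigma\le r$. We have $\sigma=1$ when $\phi(-z)=\phi(z)$, and also for simple recourse with any positive costs. Write

$$\kappa=(1+\sigma)\ln(2s).$$

We choose the weight matrix by attaching a weight $\lambda_j$ to each column. Put $H(\lambda)=\sum_j\lambda_jw_jw_j^t/\omega_j$, and consider the convex program

$$\begin{array}{rll}\Lambda=&\min&q^t\lambda\\&\text{s.t.}&W\lambda=0,\quad\lambda\ge0,\\&&u^tH(\lambda)u\ge|u|^2\quad\text{for all }u.\end{array}\tag{12}$$

For the 1-norm, the last constraint reads $H(\lambda)\succeq Te_ie_i^tT^t$ for $i=1,\dots,n$. For the 2-norm, it reads $H(\lambda)\succeq TT^t$. In both cases (12) is a semidefinite program of polynomial size.

Complete recourse provides $\lambda^0>0$ with $W\lambda^0=0$, and $H(\lambda^0)$ is positive definite. Hence (12) is feasible. Adding an arbitrarily small positive multiple of $\lambda^0$ to a feasible $\lambda$ makes $H(\lambda)$ positive definite.

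**Theorem 4** *Let $\lambda$ be feasible in (12), with $H(\lambda)$ positive definite, and let $K=(2q^t\lambda/\delta)H(\lambda)^{-1}$. Then $\psi_K$ is a $\delta$-approximation with curvature at most $4q^t\lambda/\delta$. In particular, $L^Q(\delta)\le4\Lambda/\delta$.*

*Moreover, if $0<\Lambda'<\Lambda$, there are $m\in D$ and vectors $v_1,\dots,v_N$ such that*

$$\sum_i|v_i|^2\ge\Lambda',\qquad\sum_i(w_j^tv_i)^2\le\omega_ja_j(m)\quad\text{for all }j.\tag{13}$$

**Proof.** Write $H=H(\lambda)$, and let $u\in D$. Both $q_j$ and $a_j(u)$ lie in $[0,\omega_j]$. Since $W\lambda=0$,

$$u^tHu=\sum_j\lambda_j\frac{(q_j-a_j(u))^2}{\omega_j}\le\sum_j\lambda_j(q_j+a_j(u))=2q^t\lambda.$$

By the Cauchy–Schwarz inequality, $P(z)=2(q^t\lambda)z^tH^{-1}z$ is therefore at least $\phi(z)^2$. The last constraint of (12) gives $(Td)^tH^{-1}(Td)\le\|d\|^2$, so $L(P)\le4q^t\lambda$. Now apply Theorem 2.

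For the second part, every point of the compact set $\{\lambda\ge0:W\lambda=0,\ q^t\lambda\le\Lambda'\}$ violates the last constraint of (12) for some $u$. By compactness, finitely many vectors $u_1,\dots,u_N$ suffice. The linear program that keeps only these instances of the constraint is feasible and has value above $\Lambda'$. Its dual provides $\mu\ge0$ and $m$ with

$$\sum_i\mu_i|u_i|^2\ge\Lambda',\qquad\sum_i\mu_i(w_j^tu_i)^2/\omega_j+w_j^tm\le q_j.$$

Take $v_i=\sqrt{\mu_i}\,u_i$. □

We will turn the vectors in (13) into a martingale on a facet. The tool is the following estimate, which says that conditioning a random walk on an event of moderate probability changes its steps very little in total. The entropy calculation is of the kind used in [7].

**Theorem 5** *Let $\eta$ be uniform on a nonempty set $A\subset\{-1,1\}^N$ with $p2^N$ elements. Let $Z_i=E[\eta\mid\eta_1,\dots,\eta_i]$. Then*

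$$\sum_{i=1}^NE\|Z_i-Z_{i-1}-\eta_ie_i\|_2^2\le4\ln(1/p).$$

**Proof.** Let $b_i=E[\eta_i\mid\eta_1,\dots,\eta_{i-1}]$. The $i$th coordinate of $Z_i-Z_{i-1}$ is $\eta_i-b_i$, and $E[\eta_i(\eta_i-b_i)]=1-Eb_i^2$. Also $\sum_iE\|Z_i-Z_{i-1}\|_2^2\le N$. On expanding the squares, the sum in the theorem is at most

$$N-2\sum_i(1-Eb_i^2)+N=2\sum_iEb_i^2.$$

A random sign with mean $b$ has entropy at most $\ln2-b^2/2$. The chain rule for entropy gives $\ln(p2^N)\le N\ln2-\frac12\sum_iEb_i^2$, and the result follows. □

We can now state the comparison.

**Theorem 6** *We have*

$$\sqrt{\Lambda/(2\kappa)}\le\rho+2\alpha.\tag{14}$$

*Consequently, for every $\delta>0$,*

$$L^Q(\delta)\le\frac{4\Lambda}\delta\le20(1+\sigma)\ln(2s)\Big(L^*(\delta)+\frac{2\alpha^2}\delta\Big).\tag{15}$$

**Proof.** Take $m$ and the $v_i$ from (13), and $u_0$ from (11). Put $\bar u=(m+u_0)/2$, and let $U$ have columns $v_i/\sqrt{1+\sigma}$. Then $a_j(\bar u)>0$, and

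$$\|U^tw_j\|_2^2\le a_j(u_0)a_j(m)\le a_j(\bar u)^2.\tag{16}$$

It is this choice of center that keeps the loss linear in $\sigma$. By (16), $\bar u\pm Uh\in D$ whenever $\|h\|_2\le1$. Hence

$$|Uh|\le\alpha\|h\|_2\quad\text{for all }h.\tag{17}$$

Let $\tau=\sqrt{2\ln(2s)}$ and $Y(\eta)=\bar u+U\eta/\tau$. For independent uniform signs, (16) and Hoeffding's inequality show that $Y$ violates any given constraint of $D$ with probability at most $e^{-\tau^2/2}=1/(2s)$. Thus $Y\in D$ with probability at least $1/2$.

The polytope $D$ is the union of at most $s$ pyramids $Q_j=\operatorname{conv}(\{0\}\cup F_j)$, with $F_j$ nonempty. For one of them, the set $A=\{\eta:Y(\eta)\in Q_j\}$ has probability at least $1/(2s)$.

Apply Theorem 5 to $A$. The martingale $M_i=\bar u+UZ_i/\tau$ stays in the convex set $Q_j$. Its $i$th increment is

$$\eta_iUe_i/\tau+U(Z_i-Z_{i-1}-\eta_ie_i)/\tau.$$

Minkowski's inequality, (13) and (17) give

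$$[M]\ge\frac1\tau\sqrt{\frac{\Lambda'}{1+\sigma}}-\frac{2\alpha\sqrt{\ln(2s)}}\tau=\sqrt{\frac{\Lambda'}{2\kappa}}-\sqrt2\,\alpha.$$

Fix $f\in F_j$. The affine map $u\mapsto u+(1-t_j(u))f$ takes $Q_j$ into $F_j$, so it takes $M$ to a martingale $M'$ with $[M']\le\rho$. Since $t_j(M_i)$ is a martingale in $[0,1]$,

$$[M-M']^2=|f|^2\operatorname{Var}t_j(M_N)\le\alpha^2/4.$$

Hence $\sqrt{\Lambda'/(2\kappa)}\le\rho+(\sqrt2+\frac12)\alpha$. Letting $\Lambda'\uparrow\Lambda$ proves (14). Finally, $(\rho+2\alpha)^2\le5(\rho^2+\alpha^2)$, so (15) follows from Theorems 3 and 4. □

The example in Section 3 shows that the term $2\alpha^2/\delta$ cannot be deleted from (15). It can be absorbed when $s=O(r)$. It can also be absorbed when $W$ is *block diagonal*, by which we mean that it has at least two diagonal blocks, each with at least one row. No block structure is required of $T$ or of the norm.

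**Corollary 2** *For every $\delta>0$, we have $4\Lambda/\delta\le100\kappa(s/r)^2L^*(\delta)$. If $W$ is block diagonal, then*

$$L^Q(\delta)\le4\Lambda/\delta\le324\,\kappa\,L^*(\delta).$$

**Proof.** By (8) and (14), $4\Lambda/\delta\le4\kappa(1+2\alpha/\rho)^2L^*(\delta)$. It suffices to show that $\alpha\le2s\rho/r$ in general, and that $\alpha\le4\rho$ in the block diagonal case.

Choose $d$ with $\|d\|\le1$ and $\max_Du^tTd=\alpha$. For $0<t<\alpha$, the section $D\cap\{u^tTd=t\}$ is a polytope of dimension $r-1\ge1$. It has at least $r$ irredundant constraints, so it meets $F_j$ for at least $r$ indices $j$. Integrating over $t$ shows that $u^tTd$ varies by at least $r\alpha/s$ on some $F_j$. Now use (7).

If $W$ is block diagonal, then $D=D_1\times D_2$. Let $(M^1,M^2)$ be a martingale in $D$, and let $f_1,f_2$ be boundary points of $D_1,D_2$. Each of the martingales $(M^1,f_2)$ and $(f_1,M^2)$ stays in a facet of $D$, and their increments add up to those of $(M^1,M^2)$. Thus

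$$\rho(D)\le2\rho.\tag{18}$$

Since $0\in D$, (7) gives $\alpha\le2\rho(D)\le4\rho$. □

For simple recourse the logarithm disappears, and diagonal weights suffice. The proof uses Gaussian sign rounding, as in [13].

**Corollary 3** *If $W=[I,-I]$, the matrices $K$ in Theorem 4 are diagonal, and $4\Lambda/\delta\le8\pi L^*(\delta)$ for every $\delta>0$.*

**Proof.** Clearly $H(\lambda)$ is diagonal. The set $D$ is a box. The columns $\pm e_k$ share a value $\omega_k$, equal to the length of its $k$th side, and their reduced costs add up to $\omega_k$. By (13), the $k$th row $h_k$ of the matrix $(v_1,\dots,v_N)$ satisfies $\|h_k\|_2\le\omega_k/\sqrt2$.

Let $G$ be a standard Gaussian vector in $\Re^N$. Add $\|h_k\|_2\operatorname{sign}(h_kG)/\sqrt2$ to the $k$th coordinate of the center of $D$, for each $k$. The resulting point $Y$ lies in $D$, and $E[G_iY]=v_i/\sqrt\pi$.

For $M_i=E[Y\mid G_1,\dots,G_i]$ we have $E[G_i(M_i-M_{i-1})]=E[G_iY]$. Hence $E|M_i-M_{i-1}|^2\ge|v_i|^2/\pi$. It follows from (13) and (18) that $\Lambda\le\pi\rho(D)^2\le4\pi\rho^2$. Now use (8). □

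When a symmetric recourse function is measured in its own norm, the least curvature is nearly determined by the size of $W$.

**Corollary 4** *Suppose that $\phi(-z)=\phi(z)$, $T=I$, $\|\cdot\|=\phi$ and $r\ge32\ln(2s)$. Then, for every $\delta>0$,*

$$\frac{r}{4\delta\ln(2s)}\le L^*(\delta)\le L^Q(\delta)\le\frac{2r}\delta.$$

**Proof.** John's theorem gives a quadratic form $P$ with $\phi^2\le P\le r\phi^2$. Theorem 2 then gives the upper bound.

Here $\alpha=\sigma=1$. If $\lambda$ is feasible in (12), then $H=H(\lambda)$ is positive definite and $w_j^tH^{-1}w_j\le\phi(w_j)^2$. Since $\phi(w_j)\le q_j$,

$$r=\operatorname{tr}(H^{-1}H)\le\sum_j\lambda_j\frac{\phi(w_j)^2}{q_j+\phi(w_j)}\le\frac{q^t\lambda}2.$$

Thus $\Lambda\ge2r$, and (14) gives $\rho\ge\sqrt{r/(2\ln(2s))}-2\ge\sqrt{r/(8\ln(2s))}$. Apply (8). □

## 5 Sharpness of the Comparison

We now show that the factors $\sigma$ and $\ln s$ are needed together. The construction is suggested by the fact that the convex hull of random sign vectors contains the intersection of a cube and a Euclidean ball [10]. We use biased entries in place of signs, and rely on two known results.

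**Theorem 7** *([4], Theorem 1.) If $Y_1,\dots,Y_n$ are independent nonnegative random variables with mean one, then $\sum_iY_i<n+1$ with probability at least $1/13$.*

**Theorem 8** *([11], Theorem 10.2.4, applied to halfspaces.) For a probability distribution on a finite subset of $\Re^n$ and $0<\varepsilon\le1/2$, some $O(n\varepsilon^{-1}\ln(1/\varepsilon))$ points of that subset meet every open halfspace of probability at least $\varepsilon$. The implied constant is absolute.*

These give the following instances.

**Theorem 9** *There is an absolute constant $C$ with the following property. For all $\beta\ge1$ and $\theta\ge1$, there is a problem with block diagonal $W$, with $\sigma\le\beta$ and $s\le C\beta\ln(2\beta)e^{2\theta}$, such that in the 1-norm, for every $\delta>0$,*

$$L^Q(\delta)\ge\frac{\beta\theta}{161}\Big(L^*(\delta)+\frac{2\alpha^2}\delta\Big).$$

**Proof.** Let $n\ge8$ be the least power of two with $n\ge\beta\theta\ln n$. Then $n=O(\beta\theta\ln(2\beta\theta))$. Let $w\in\Re^n$ be random, with independent coordinates equal to $1$ with probability $\beta/(1+\beta)$ and to $-\beta$ otherwise. Each coordinate has mean $0$ and variance $\beta$. In this proof, $w_i$ denotes the $i$th coordinate of $w$.

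By Theorem 8, there is a set $\mathcal N\subset\{1,-\beta\}^n$ of size $O(n\theta e^\theta)$ that meets every open halfspace of probability at least $e^{-\theta}/169$. Define

$$D_0=\{u\in[-1/\beta,1]^n:-\beta\le w^tu\le1\text{ for all }w\in\mathcal N\},\qquad D=D_0\times[-1,1].$$

These inequalities define a block diagonal $W$ and costs $q>0$. The recourse is complete because $D$ is bounded. The number of columns is $O(n\theta e^\theta)=O(\beta\ln(2\beta)e^{2\theta})$. Since $-D\subset\beta D$, we have $\sigma\le\beta$. Note also that $e_1,\dots,e_n\in D_0$.

Let the first $n$ rows of $T$ form an orthogonal Hadamard matrix, with entries $\pm n^{-1/2}$, and let the last row be zero.

*The quadratic recourse function.* Suppose that $\psi_K$ satisfies (3) and (4). The columns $Te_i$ form an orthonormal basis of the subspace parallel to the facet $D_0\times\{1\}$, and $|Te_i|=1$. By Corollary 1, the trace of the leading $n\times n$ block of $K^{-1}$ is at least $2n/L$. It is also at most $n\delta$, because $(e_i,0)\in D$. Thus

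$$L^Q(\delta)\ge2/\delta.\tag{19}$$

*A bound on $\phi$.* Let $u\in D_0$, and let $b$ satisfy $\|b\|_\infty\le1$ and $\|b\|_2^2\le\beta\theta$. We claim that $u^tb<3$. The function

$$g(w)=\prod_i(1+b_iw_i/\beta)$$

is a probability density with respect to the law of $w$, and $Eg^2=\prod_i(1+b_i^2/\beta)\le e^\theta$. Under this density, the $w_i$ are independent with means $b_i$.

The bounds on $u_i$ imply $u_iw_i\le1$ and $-u_ib_i\le1$. So under the new law the variables $Y_i=1-u_i(w_i-b_i)/2$ satisfy the hypotheses of Theorem 7. The halfspace $\{w:u^tw>u^tb-2\}$ therefore has probability at least $1/13$ under that law. By the Cauchy–Schwarz inequality, its original probability is at least $e^{-\theta}/169$. It thus contains some $w\in\mathcal N$, and $u^tw\le1$ proves the claim.

By homogeneity, the claim gives, for $z\in\Re^n$ and $z_0\in\Re$,

$$\phi(z,z_0)\le3\max\big\{\|z\|_\infty,\ \|z\|_2/\sqrt{\beta\theta}\big\}+|z_0|.\tag{20}$$

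In particular, $\alpha=\max_{\|d\|_1\le1}\phi(Td)\le3/\sqrt{\beta\theta}$.

*A better penalty.* Put $p=\ln n\ge2$ and

$$P(z,z_0)=18\|z\|_p^2+\frac{18}{\beta\theta}\|z\|_2^2+2z_0^2.$$

By (20), $P\ge\phi^2$. For $p\ge2$, we have the inequality [2]

$$\|z+h\|_p^2+\|z-h\|_p^2-2\|z\|_p^2\le2(p-1)\|h\|_p^2.$$

If $\|d\|_1\le1$, then $\|Td\|_p^2\le n^{2/p-1}=e^2/n$ and $\|Td\|_2\le1$. Hence

$$L(P)\le\frac{36e^2\ln n}n+\frac{36}{\beta\theta}\le\frac{304}{\beta\theta}.$$

Theorem 2 now gives $L^*(\delta)+2\alpha^2/\delta\le322/(\delta\beta\theta)$. Together with (19), this proves the theorem. □

**Corollary 5** *Fix $0<\nu<1$. Let $S$ be sufficiently large in terms of $\nu$, and let $1\le\beta\le S^{1-\nu}$. For each $\delta>0$, the supremum of $L^Q(\delta)/L^*(\delta)$, over all norms and all problems with block diagonal $W$, $s\le S$ and $\sigma\le\beta$, lies between*

$$\frac\nu{644}\,\beta\ln S\qquad\text{and}\qquad324(1+\beta)\ln(2S).$$

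**Proof.** The upper bound is Corollary 2. For the lower bound, take $\theta=(\nu/4)\ln S$ in Theorem 9. For large $S$ we have $\theta\ge1$ and $s\le CS^{1-\nu/2}\ln(2S)\le S$. □

## 6 Conclusions

For complete recourse with positive costs, the facets of the dual polytope determine, to leading order, how smooth a relative approximation of $\phi^2$ can be. With weights from (12), the quadratic recourse function comes within a factor $O(\sigma\ln s)$ of this limit for block diagonal problems, and within a constant factor for simple recourse. In general, the term $2\alpha^2/\delta$ in (15) is also needed.

Our bounds concern approximations valid for every right-hand side. They do not measure the work of evaluating an approximation, and they do not exclude gains from knowing the distribution of $\xi$. We have not determined the exact order of the loss when $\sigma=s^{1-o(1)}$.

## References

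[1] S. Ahmed, Smooth minimization of two-stage stochastic linear programs, manuscript, Georgia Institute of Technology, 2006.

[2] K. Ball, E.A. Carlen and E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Inventiones Mathematicae* 115 (1994) 463–482.

[3] J.R. Birge, S.M. Pollock and L. Qi, A quadratic recourse function for the two-stage stochastic program, Technical Report 95-13, Department of Industrial and Operations Engineering, University of Michigan, 1995.

[4] U. Feige, On sums of independent random variables with unbounded variance and estimating the average degree in a graph, *SIAM Journal on Computing* 35 (2006) 964–984.

[5] K. Gatmiry, J. Schneider and S. Jegelka, Computing optimal regularizers for online linear optimization, arXiv:2410.17336, 2024.

[6] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

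[7] R. Impagliazzo, C. Moore and A. Russell, An entropic proof of Chang's inequality, *SIAM Journal on Discrete Mathematics* 28 (2014) 173–176.

[8] S. Kwapień, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, *Studia Mathematica* 44 (1972) 583–595.

[9] D. Levy and J.C. Duchi, Necessary and sufficient geometries for gradient methods, arXiv:1909.10455, 2019.

[10] A.E. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann, Smallest singular value of random matrices and geometry of random polytopes, *Advances in Mathematics* 195 (2005) 491–523.

[11] J. Matoušek, *Lectures on Discrete Geometry*, Springer, New York, 2002.

[12] A. Nemirovski, C. Roos and T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center, *Mathematical Programming* 86 (1999) 463–473.

[13] Yu. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, *Optimization Methods and Software* 9 (1998) 141–160.

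[14] G. Pisier, Martingales with values in uniformly convex spaces, *Israel Journal of Mathematics* 20 (1975) 326–350.

[15] C. Planiden and X. Wang, Proximal mappings and Moreau envelopes of single-variable convex piecewise cubic functions and multivariable gauge functions, arXiv:1909.05795, 2019.

[16] T. Samakhoana and B. Grimmer, The optimal smoothings of sublinear functions and convex cones, arXiv:2508.06681, 2025.

[17] N. Srebro, K. Sridharan and A. Tewari, On the universality of online mirror descent, *Advances in Neural Information Processing Systems* 24, 2011.

[18] P. Tseng, Further results on approximating nonconvex quadratic optimization by semidefinite programming relaxation, *SIAM Journal on Optimization* 14 (2003) 268–283.
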